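# How Small Must the Bandwidth Be? Graph Laplacians on High-Dimensional Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Belkin observed that the boundary of a data domain has a global effect on the graph Laplacian. They argued that for a sufficiently small bandwidth $t$ the result is a Neumann Laplacian, whatever the normalization exponent $\alpha$. We study how small $t$ must be in terms of the dimension $d$, for unlimited uniform data on a convex body containing a unit cube. The answer changes abruptly at $\alpha=0$. For $\alpha\le0$, the smallest possible ratio of the graph's spectral gap to the Neumann gap has exact order $1/(1+td^2)$. For every $\alpha>0$, including the usual choices $1/2$ and $1$, the ratio can be as small as $Ce^{-cd}/t$, so an exponentially small bandwidth is necessary. All our examples are nearly isotropic and have a Neumann gap of order one.

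## 1 Introduction

Spectral clustering and diffusion maps read the geometry of data from the small eigenvalues of a graph Laplacian. On a domain with boundary, these eigenvalues are expected to approximate those of the Neumann Laplacian (Coifman and Lafon, 2006). Zhou and Belkin (2011) explained this through a boundary layer of width $\sqrt t$, which has little volume but affects the operator globally. Later work established pointwise limits at singular boundaries (Belkin et al., 2012; Pal and Tewodrose, 2025), weak convergence (Vaughn et al., 2019), and spectral convergence rates for several constructions (Lu, 2019; Peoples and Harlim, 2021).

These results are asymptotic in $t$, with constants that depend on the domain or its dimension. They do not say how the admissible bandwidth shrinks as the dimension grows. The question matters for the first example of Zhou and Belkin, bounded pixel intensities, where every pixel contributes faces to the boundary. The limits also suggest that $\alpha$ is immaterial for uniform data, since the limiting operator is then the same for all $\alpha$.

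In this paper we prove lower bounds in the most favorable setting: a flat convex domain, a uniform density and infinitely many samples.

* For $\alpha\le0$, the boundary can shrink the spectral gap by a factor of order $1+td^2$, and by no more (Theorem 2).
* For each $\alpha>0$, the boundary can create an exponentially small eigenvalue unless $t$ is exponentially small. Once $td^2$ is large, it can also split a convex body into two clusters of equal weight (Theorem 3).

The second result rests on a failure of monotonicity. When $\alpha>0$, enlarging a convex body can reduce the total edge weight of its graph, because the new points raise the degrees of the old ones.

The closest work with explicit dependence on $d$ concerns sampling. For $\alpha=0$, the random walk on the graph is a Gaussian version of the speedy walk of Kannan, Lovász and Simonovits (1997); see also Lee and Vempala (2016) and the account in Kook et al. (2024). That walk is usually run with steps of length $d^{-1/2}$, which corresponds to $t\asymp d^{-2}$. Theorem 2 shows that for the Gaussian walk this scale is a true barrier, and gives the exact loss beyond it. We know of no earlier examples of this kind, or of the transition at $\alpha=0$.

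### 1.1 Problem Setting

Let $\Omega\subset\mathbb R^d$ be a convex body and $g_t(x)=(\pi t)^{-d/2}e^{-\|x\|^2/t}$. With infinitely many uniform samples, the degree, the normalized weight and the normalized degree are, up to constant factors,

$$D_\Omega(x)=\int_\Omega g_t(x-y)\,dy,\qquad w_\Omega(x,y)=\frac{g_t(x-y)}{[D_\Omega(x)D_\Omega(y)]^{\alpha}},\qquad \rho_\Omega(x)=\int_\Omega w_\Omega(x,y)\,dy .$$

We call $W_\Omega=w_\Omega\,dx\,dy$ on $\Omega\times\Omega$ the *edge measure*, and write $Z_\alpha(\Omega)$ for its total mass. The random walk Laplacian is $L^r_{\alpha,t}=\mathrm{Id}-P$, where

$$Pf(x)=\rho_\Omega(x)^{-1}\int_\Omega w_\Omega(x,y)f(y)\,dy .$$

Its stationary measure is $\nu=\rho_\Omega\,dx/Z_\alpha(\Omega)$. The symmetric normalized Laplacian has the same eigenvalues. The first nonzero one is

$$\operatorname{gap}(\Omega)=\inf_f\frac{\iint (f(x)-f(y))^2\,dW_\Omega}{2\inf_a\int_\Omega (f-a)^2\rho_\Omega}.\tag{1}$$

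Since $\frac4tL^r_{\alpha,t}f\to-\Delta f$ at interior points, we put $\lambda_{\alpha,t}(\Omega)=\frac4t\operatorname{gap}(\Omega)$.

For a probability measure $\mu$, let $\lambda(\mu)=\inf_f\int\|\nabla f\|^2d\mu/\operatorname{Var}_\mu f$. When $\mu$ is uniform on $\Omega$, this is the Neumann gap $\lambda(\Omega)$.

Throughout, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences. A convex body is **$\ell$-round** if it contains a cube of side $\ell/2$ and its uniform measure satisfies

$$\lambda(\Omega)\ge c/\ell^2,\qquad \operatorname{Cov}(\Omega)\succeq c\,\ell^2\,\mathrm{Id}.$$

It is **round** if it contains a unit cube and these inequalities hold with $\ell=1$. Since $\operatorname{Cov}(\Omega)\preceq\lambda(\Omega)^{-1}\mathrm{Id}$, a round body has a Neumann gap of order one and a variance of order one in every direction.

Section 2 collects the tools. Section 3 treats $\alpha\le0$, Section 4 treats $\alpha>0$, and Section 5 discusses consequences.

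## 2 Technical Preliminaries

We use the following results. Part (a) is due to Gromov and V. Milman. All three parts follow from Theorems 1.2, 1.5 and 1.7 of E. Milman (2009).

**Lemma 1.** *Let $\mu$ have a log-concave probability density on $\mathbb R^d$. The following hold with a universal $c>0$.*

*(a) Every 1-Lipschitz $f$ satisfies $\mu(|f-\mathbb E_\mu f|\ge r)\le \exp(1-cr\sqrt{\lambda(\mu)})$.*

*(b) If $\inf_a\int|f-a|\,d\mu\le R$ for every 1-Lipschitz $f$, then $\lambda(\mu)\ge c/R^2$.*

*(c) If $\Omega'\subset\Omega$ are convex bodies and $|\Omega'|\ge v|\Omega|$, then $\lambda(\Omega)\ge cv^4\lambda(\Omega')$.*

The value of $\lambda$ for a product measure is its minimum over the factors. So products of $\ell$-round bodies are $\ell$-round, with the same constants. In the setting of (c) we also have $\operatorname{Cov}(\Omega)\succeq v\operatorname{Cov}(\Omega')$. Hence

$$\Omega'\subset\Omega,\quad |\Omega|\le C|\Omega'|,\quad \Omega'\text{ is $\ell$-round}\quad\Longrightarrow\quad \Omega\text{ is $\ell$-round}.\tag{2}$$

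A probability density on $\mathbb R$ bounded by $M$ has variance at least $1/(12M^2)$. A log-concave density is bounded by the reciprocal of its standard deviation.

Suppose $\Omega$ has width $\omega$ in some direction. It contains a double cone of total height $\omega$ over each perpendicular section, so the marginal density in that direction is at most $d/\omega$. Therefore

$$\lambda(\Omega)\le 12d^2/\omega^2.\tag{3}$$

**Units.** We build all examples at $t=2$, where $g=g_2$ is the standard Gaussian density. Dilating by $\sqrt{t/2}$ changes the bandwidth to $t$ and preserves (1). Given $t\le1$, take $\ell=\lceil \ell_0/\sqrt t\,\rceil$, where $\ell_0\ge3$ is a large constant. The dilation then turns an $\ell$-round body into a round one.

**The interval.** Degrees and edge measures factor over Cartesian products, so intervals are the basic building block. Let $I=[0,\ell]$ with $\ell\ge1$, and write $D=D_I$ and $\rho=\rho_I$. With $\Phi$ the standard normal distribution function,

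$$\tfrac13\le D\le\Phi\ \text{ on }I,\qquad \int_I(1-D)\le1 .$$

Define also

$$\tilde\rho(y)=\int_I\rho(x)\frac{g(x-y)}{D(x)}\,dx ,\qquad y\in I.$$

This is the result of moving $\rho$ by one step of the $\alpha=0$ walk. Both $\rho$ and $\tilde\rho$ are bounded by $C$, and both have integral $Z_\alpha(I)$. The bound $|w_I(x,y)-g(x-y)|\le Cg(x-y)(2-D(x)-D(y))$ gives $|Z_\alpha(I)-\ell|\le C$.

## 3 Analysis of the Spectral Gap for $\alpha\le0$

**Theorem 2.** *Let $\alpha\le0$, $d\ge1$ and $0<t\le1$. Every convex body $\Omega\subset\mathbb R^d$ containing a unit cube satisfies*

$$\lambda_{\alpha,t}(\Omega)\ge\frac{c\,\lambda(\Omega)}{1+td^2}.$$

*Conversely, there is a round polytope $\Omega\subset\mathbb R^d$ with*

$$\lambda_{\alpha,t}(\Omega)\le\frac{C\,\lambda(\Omega)}{1+td^2}.$$

**Proof.** Steps 1 to 3 prove the first inequality, and Steps 4 to 6 construct the example.

**Step 1: Comparison with a weighted Neumann gap.** By Prékopa's theorem, $D_\Omega$ is log-concave. Since $\alpha\le0$, so are $w_\Omega$ and $\nu$.

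Put $\sigma^2=t/2$. The transition law $P(x,\cdot)$ is a Gaussian of covariance $\sigma^2\mathrm{Id}$ multiplied by a log-concave function. By the Brascamp–Lieb inequality, its covariance is at most $\sigma^2\mathrm{Id}$. For $Y\sim P(x,\cdot)$, differentiation gives $\nabla Pf(x)=\sigma^{-2}\operatorname{Cov}(f(Y),Y)$. The Cauchy–Schwarz inequality, used as in Klartag and Putterman (2021), now gives

$$\sigma^2\|\nabla Pf\|^2\le P(f^2)-(Pf)^2 .$$

The operator $P$ is compact and positive definite on $L^2(\nu)$. Take $f$ to be an eigenfunction with eigenvalue $p=1-\operatorname{gap}(\Omega)$, and integrate against $\nu$. With $a=\sigma^2\lambda(\nu)$, we obtain $ap^2\le1-p^2$. Thus $1-p\ge1-(1+a)^{-1/2}\ge a/(2+2a)$, which is

$$\frac1{\lambda_{\alpha,t}(\Omega)}\le\frac1{\lambda(\nu)}+\frac t2.\tag{4}$$

**Step 2: The average degree.** Let $\mu$ be uniform on $\Omega$ and $z_0=\int D_\Omega\,d\mu$. We claim that

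$$z_0\ge e^{-Cd\sqrt t}.\tag{5}$$

Choose coordinates in which $[-\frac12,\frac12]^d\subset\Omega$. Let $X\sim\mu$, and let $G$ be independent with density $g_{t/2}$. The density $\varphi$ of $X+G$ satisfies $\int\varphi^2=z_0/|\Omega|$. Write $\mathcal H$ for differential entropy. Then

$$-\log z_0\le \mathcal H(X+G)-\mathcal H(X)\le\sum_{i=1}^d\big[\mathcal H(X+G_ie_i)-\mathcal H(X)\big].$$

The first inequality is Jensen's. The second follows by telescoping the standard inequality

$$\mathcal H(X+U+V)-\mathcal H(X+V)\le \mathcal H(X+U)-\mathcal H(X)$$

for independent vectors, which is data processing for the mutual information with $U$ (see Madiman, 2008).

The $i$th summand equals $|\Omega|^{-1}\int\psi\log(1/\psi)$, where $\psi(x)=\mathbb P(x-G_ie_i\in\Omega)$. Consider a line parallel to $e_i$ that meets $\Omega$ in a chord. At distance $r$ from the nearer endpoint of the chord, $\min(\psi,1-\psi)\le2e^{-2r^2/t}$. Since $\psi\log(1/\psi)\le\min(\sqrt\psi,1-\psi)$, the integral over this line is at most $C\sqrt t$. On lines that miss $\Omega$, it is zero.

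The $i$th summand is therefore at most $C\sqrt t\,|\Omega_i|/|\Omega|$, where $\Omega_i$ is the projection of $\Omega$ along $e_i$. Because $\Omega$ contains the cube, its outward normal satisfies $x\cdot\mathbf n\ge\frac12\|\mathbf n\|_1$. Hence

$$\sum_i|\Omega_i|=\frac12\int_{\partial\Omega}\|\mathbf n\|_1\le\int_{\partial\Omega}x\cdot\mathbf n=d\,|\Omega|,$$

which proves (5).

**Step 3: Removing the weight.** The normalized edge measure for $\alpha=0$ has marginals $(D_\Omega/z_0)\mu$. Since relative entropy is nonnegative, the mean of $\log D_\Omega$ under this marginal is at least $\log z_0$. Jensen's inequality then gives $Z_\alpha(\Omega)\ge z_0^{1+2|\alpha|}|\Omega|$. As $\rho_\Omega\le1$, we conclude that $d\nu/d\mu\le e^{Cd\sqrt t}$.

We now transfer concentration from $\mu$ to $\nu$, following Barthe and Milman (2012). For a 1-Lipschitz $f$, Lemma 1(a) gives

$$\int|f-\mathbb E_\mu f|\,d\nu\le\int_0^\infty\min\Big(1,e^{1+Cd\sqrt t-cr\sqrt{\lambda(\Omega)}}\Big)dr\le\frac{C(1+d\sqrt t)}{\sqrt{\lambda(\Omega)}} .$$

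By Lemma 1(b), $\lambda(\nu)\ge c\lambda(\Omega)/(1+td^2)$. By (3), $t/2\le6td^2/\lambda(\Omega)$. Substituting both bounds in (4) proves the first inequality.

**Step 4: The example.** When $td^2\le C$, the unit cube works, with a coordinate as the test function in (1). Otherwise we use the units of Section 2. It suffices to find, for $\ell\ge\ell_0$ and $d\ge C\ell$, an $\ell$-round polytope with gap at most $C/d^2$.

We cut a long box by a constraint that shortens it under the uniform measure, but is rarely met by the random walk. Put

$$n=\lfloor (d-1)/2\rfloor,\qquad k=d-1-n,\qquad \kappa=n/\ell,\qquad\theta=1/50 .$$

We may assume that $\kappa$ exceeds any given constant. Let $h(r)=(1-r)_+$, and let $\mu_\theta$ be the probability measure on $I$ with density proportional to $e^{-\theta h}$. The mean $\bar h=\int h\,d\mu_\theta$ satisfies $0.49/\ell\le\bar h\le1/\ell$. Define

$$H(x,s)=\sum_{i=1}^n\big(h(x_i)-\bar h\big)+\frac s\ell,\qquad \beta=1+\frac{\theta\kappa}{100k},\qquad L=\frac n{100},$$

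$$Q=I^n\times[0,\beta\ell]^k\times[0,L],$$

$$\Omega=\Big\{(x,v,s)\in Q:\ v_j\le\ell\Big(1-\frac{\theta H(x,s)}k\Big)\text{ for all }j\Big\}.$$

Since $H$ is convex and piecewise linear, $\Omega$ is a polytope. If $\sum_ih(x_i)\le0.47\kappa$, then $H\le-\kappa/100$ and the constraint is void. Thus

$$\Omega\supset Q\cap\Big\{\sum_ih(x_i)\le0.47\kappa\Big\}.\tag{6}$$

In particular, $\Omega$ contains a cube of side $\ell-1$.

**Step 5: The graph gap is small.** Draw $(X,Y)$ from the normalized edge measure of $Q$. Given $X$, draw $X'\in Q$ with density $g(X-\cdot)/D_Q(X)$. The first $n$ coordinates of $X$ are independent with density $\rho/Z_\alpha(I)$. Those of $X'$ are independent with density $\tilde\rho/Z_\alpha(I)$.

For $\alpha\le0$ we have $\rho\le D$, and hence $\tilde\rho\le D$. Also $D\le\Phi(1)<0.85$ on $[0,1]$. So for large $\ell$, the mean of $h$ is at most $0.43/\ell$ under both densities. Since $0\le h\le1$, its variance obeys the same bound. By (6) and Chebyshev's inequality, each of $X$ and $X'$ lies outside $\Omega$ with probability at most $C/\kappa$.

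Notice that $\mathbb P(X'\in\Omega\mid X)=D_\Omega(X)/D_Q(X)$. By Markov's inequality and symmetry, the event

$$\mathcal E=\{X,Y\in\Omega,\ \ D_\Omega\ge D_Q/2\text{ at both }X\text{ and }Y\}$$

has probability at least $1/2$ for large $\kappa$. The density $dW_\Omega/dW_Q$ is at most $1$ everywhere and at least $4^\alpha$ on $\mathcal E$.

Take $f=s$ in (1). The numerator is at most $CZ_\alpha(Q)$. The last coordinate $s_X$ of $X$ has density at most $C/L$. So for every $a$, the event $\mathcal E\cap\{|s_X-a|\ge cL\}$ has probability at least $1/4$. The denominator is therefore at least $cL^2Z_\alpha(Q)$, and $\operatorname{gap}(\Omega)\le C/d^2$.

**Step 6: The body is round.** Let $r(x,s)=\min\{\beta,(1-\theta H/k)_+\}$. A uniform point of $\Omega$ can be written as $V=(x,\ell rU,s)$. Here $(x,s)$ has density proportional to $r^k1_{\{s\le L\}}$, and $U$ is independent and uniform on $[0,1]^k$.

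Let $\Pi$ be the product of $\mu_\theta^{\otimes n}$ and the exponential law of rate $\theta/\ell$. Its density is proportional to $e^{-\theta H}$. The law of $(x,s)$ is therefore proportional to $F\,\Pi$, where

$$F=r^ke^{\theta H}1_{\{s\le L\}}\le1 .$$

We have $\mathbb E_\Pi H^2\le\kappa+2/\theta^2\le2\kappa$. Hence, with $\Pi$-probability at least $1/2$, both $|H|\le3\sqrt\kappa$ and $s\le L$. On this event $r=1-\theta H/k$ and $F\ge e^{-\theta^2H^2/k}\ge1/2$. It follows that the law of $(x,s)$ is at most $4\Pi$.

Put $V'=(x,\ell U,s)$. Since $|r-1|\le\theta|H|/k$,

$$\mathbb E\|V-V'\|^2\le8\theta^2\ell^2\kappa/k\le\ell .$$

The law of $V'$ is at most $4\Pi'$, where $\Pi'$ is the product of $\Pi$ and the uniform measure on $I^k$. Each one-dimensional factor of $\Pi'$ is log-concave, with $\lambda\ge c/\ell^2$ and variance at least $c\ell^2$.

Every 1-Lipschitz $f$ thus satisfies $\mathbb E|f(V)-\mathbb E_{\Pi'}f|\le\sqrt\ell+C\ell$. By Lemma 1(b), $\lambda(\Omega)\ge c/\ell^2$.

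Finally, every one-dimensional projection of $V'$ has density at most $C/\ell$, and hence standard deviation at least $c\ell$. Passing to $V$ changes this by at most $\sqrt\ell$. So $\Omega$ is $\ell$-round for large $\ell$. ∎

## 4 Examples with Spurious Clusters for $\alpha>0$

For $\alpha>0$ the log-concavity used in Step 1 is lost. The next theorem shows that the conclusion fails with it, however small $\alpha$ is.

**Theorem 3.** *Let $\alpha>0$ and $0<t\le1$.*

*(a) If $td^2\ge C$, there is a round polytope $\Omega\subset\mathbb R^d$ with*

$$\lambda_{\alpha,t}(\Omega)\le\frac{Ce^{-cd\sqrt t}}{td^2}.$$

*It is symmetric in a hyperplane, and the slab of width $cd\sqrt t$ around that hyperplane has stationary measure at most $Ce^{-cd\sqrt t}$.*

*(b) If $d\ge C$, there is a round polytope $\Omega\subset\mathbb R^d$ with*

$$\lambda_{\alpha,t}(\Omega)\le\frac{Ce^{-cd}}{t}.$$

We work at $t=2$. We first find a family of convex blocks whose edge weight drops as they grow. Taking many copies of the block as cross-sections then turns this drop into an exponential bottleneck.

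### 4.1 A Larger Body with Less Edge Weight

For convex bodies $K$ and $K'$ of the same dimension, write

$$Z_\alpha(K,K')=\iint_{K\times K}\frac{g(z-z')}{[D_{K'}(z)D_{K'}(z')]^{\alpha}}\,dz\,dz' .$$

This counts the edges of $K$ using the degrees of $K'$, so $Z_\alpha(K,K)=Z_\alpha(K)$. For positive integers $A$ and $\ell$, put $n=A\ell$ and $b=n+\ell$. The blocks are

$$B_\tau=\{(x,u)\in I^n\times[-\tau,\ell]^\ell:\ x_i+u_j\ge0\text{ for all }i,j\}\subset\mathbb R^b,\qquad1\le\tau\le2 .$$

They increase with $\tau$ and contain $I^b$.

**Lemma 4.** *There are $A,\ell_0,\gamma>0$ and $\delta\in(0,\frac15]$, depending only on $\alpha>0$, such that for all integers $\ell\ge\ell_0$,*

$$Z_\alpha(B_\tau)\le e^{-\gamma}Z_\alpha(B_1,B_{1+2\delta})\qquad\text{for }1+3\delta\le\tau\le2 .$$

*Moreover, $c\ell^b\le Z_\beta(B_\tau,B_{\tau'})\le C\ell^b$ for $\beta\in\{\alpha,\alpha+1\}$ and all $\tau,\tau'\in[1,2]$.*

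**Proof.** The constants in Steps 1 to 3 do not depend on $A$.

**Step 1: One step of the walk moves $\rho$ inward.** First let $\ell=\infty$, so that $D=\Phi$. Put

$$q(x)=\frac{\rho(x)}{\Phi(x)}=\Phi(x)^{-\alpha}\,\mathbb E\,\Phi(Y_x)^{-\alpha},$$

where $Y_x$ is $N(x,1)$ conditioned to be positive. The expectation has derivative $\operatorname{Cov}(\Phi(Y_x)^{-\alpha},Y_x)\le0$. Thus $q$ is strictly decreasing, because $\alpha>0$.

We have $\rho(x)-\tilde\rho(x)=\int_0^\infty g(x-y)(q(x)-q(y))\,dy$. By antisymmetry,

$$\int_0^1(\rho-\tilde\rho)=\int_0^1\!\!\int_1^\infty g(x-y)\big(q(x)-q(y)\big)\,dy\,dx>0 .$$

By dominated convergence and the boundedness of $\tilde\rho$, there are $\eta>0$ and $\delta\in(0,\frac15]$ such that $\int_0^1\rho-\int_0^{1+3\delta}\tilde\rho\ge\eta$ for all large finite $\ell$. Since $\rho$ and $\tilde\rho$ have the same total mass, the numbers

$$a=\int_1^\ell\rho,\qquad\tilde a=\int_{1+3\delta}^\ell\tilde\rho$$

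satisfy $\tilde a\ge a+\eta$. Both equal $\ell+O(1)$. For large $\ell$, therefore,

$$(\tilde a/a)^n\ge1+A\eta/2.\tag{7}$$

**Step 2: The weight brought by new points.** Since $I^b\subset B_\tau\subset I^n\times\mathbb R^\ell$,

$$D_{I^n}(x)D_{I^\ell}(u)\le D_{B_\tau}(x,u)\le D_{I^n}(x).\tag{8}$$

On $J=[-2,\ell]$ we have $D\ge1/50$ and $\int_J(1-D)\le3$. So for $\beta\in\{\alpha,\alpha+1\}$,

$$\iint_{J\times J}\frac{g(r-r')}{[D(r)D(r')]^\beta}\,dr\,dr'\le\int_JD^{-2\beta}\le\ell+C.\tag{9}$$

A point of $B_\tau\setminus B_1$ has some $u_j<-1$, and therefore has $x_i>1$ for every $i$. By the lower bound in (8), and by (9),

$$Z_\alpha(B_\tau)-Z_\alpha(B_1,B_\tau)\le2a^n(\ell+C)^\ell\le C_1a^n\ell^\ell.\tag{10}$$

**Step 3: The weight lost by old points.** Let $\tau\ge1+3\delta$ and $E=[-1-3\delta,-1-2\delta)$. Let $S$ be the set of $(x,u)$ such that $x\in[1+3\delta,\ell]^n$, one coordinate of $u$ lies in $E$, and the others lie in $I$. Then $S\subset B_\tau\setminus B_{1+2\delta}$. Consequently $D_{B_\tau}-D_{B_{1+2\delta}}\ge D_S$, where $D_S=g*1_S$.

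Write $z=(x,u)$ and $z'=(x',u')$. The convexity of $r\mapsto r^{-\alpha}$ and the upper bound in (8) give

$$[D_{B_{1+2\delta}}(z)D_{B_{1+2\delta}}(z')]^{-\alpha}-[D_{B_\tau}(z)D_{B_\tau}(z')]^{-\alpha}\ \ge\ \frac{\alpha D_S(z)}{D_{I^n}(x)^{\alpha+1}D_{I^n}(x')^{\alpha}} .$$

Multiply by $g(z-z')$ and integrate over $z,z'\in I^b\subset B_1$. The integral on the right factors. Each $x$-coordinate contributes exactly $\tilde a$. The $u$-coordinates together contribute

$$\ell\Big(\int_ID^2\Big)^{\ell-1}\int_ID\,(g*1_E)\ \ge\ c\,\ell(\ell-2)^{\ell-1}\ \ge\ c\,\ell^\ell .$$

Hence

$$Z_\alpha(B_1,B_{1+2\delta})-Z_\alpha(B_1,B_\tau)\ge c_1\tilde a^n\ell^\ell.\tag{11}$$

**Step 4: Choice of $A$.** By (7), we can fix $A$ so that $c_1\tilde a^n\ge2C_1a^n$. Subtracting (10) from (11) gives

$$Z_\alpha(B_1,B_{1+2\delta})-Z_\alpha(B_\tau)\ge\tfrac12c_1\tilde a^n\ell^\ell\ge c\,\ell^b.\tag{12}$$

Degrees are at most one, so $Z_\beta(B_\tau,B_{\tau'})\ge(\int_ID)^b\ge(\ell-1)^b$. By (8) and (9), it is at most $(\ell+C)^b$. Since $b=(A+1)\ell$, both bounds are comparable to $\ell^b$. Together with (12), this proves the lemma. ∎

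### 4.2 From Blocks to a Bottleneck

Consider a convex body of the form

$$\Omega=\{(z_1,\dots,z_m,s):\ 0\le s\le T,\ \ z_1,\dots,z_m\in K_s\}.\tag{13}$$

**Lemma 5.** *Let $\alpha,\gamma,M>0$, $L\ge m$ and $2L\le s_0\le T-2L$. Let $K_-\subset K_+$ be convex bodies and $Z_*=Z_\alpha(K_-,K_+)$. Suppose that:*

1. *$K_-\subset K_s\subset K_+$ for $s\le2L$, and $Z_{\alpha+1}(K_-,K_+)\le MZ_*$.*
2. *Each $s$ is an endpoint of a unit interval in $[0,T]$ on which all the blocks contain $K_s$.*
3. *$Z_\alpha(K_s)\le e^{-\gamma}Z_*$ for $|s-s_0|\le2L$, and $Z_\alpha(K_s)\le e^{M|s-s_0|/L}Z_*$ for all $s$.*

*Then, for $m\ge m_0(\gamma,M)$,*

$$W_\Omega(s,s'\le L)\ge cLZ_*^m,\qquad \nu(|s-s_0|\le L)\le Ce^{-\gamma m}.$$

*If also $W_\Omega(s,s'\ge s_0+L)\ge cLZ_*^m$, then $\operatorname{gap}(\Omega)\le Ce^{-\gamma m}/L^2$.*

**Proof.** Write $z=(z_1,\dots,z_m)$. The degree is

$$D_\Omega(z,s)=\int_0^Tg(s-s')\,D_{K_{s'}^m}(z)\,ds'.\tag{14}$$

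**Step 1: The end is heavy.** Put $D_+=D_{K_+^m}$. For $s\le L$, condition 1 and (14) give $D_\Omega(z,s)\le D_+(z)+e^{-L^2/2}$.

Give $K_-^m\times K_-^m$ the probability density $Z_*^{-m}g(z-z')[D_+(z)D_+(z')]^{-\alpha}$. Under it, the mean of $[D_+(z)D_+(z')]^{-1}$ is at most $M^m$. For large $m$ we have $M^me^{-L^2/2}\le1/2$. So with probability at least $1/2$, both $D_+(z)$ and $D_+(z')$ are at least $e^{-L^2/2}$.

On this event $D_\Omega\le2D_+$ at both points, whenever $s,s'\le L$. Integrating over $s$ and $s'$ gives

$$W_\Omega(s,s'\le L)\ge\tfrac12\,4^{-\alpha}(L-1)Z_*^m .$$

**Step 2: The middle is light.** Condition 2 and (14) give $D_\Omega(z,s)\ge\frac13D_{K_s^m}(z)$. Apply the Cauchy–Schwarz inequality for the positive definite kernel $g(z-z')$. It shows that the $(s,s')$-marginal of $W_\Omega$ has density at most

$$9^\alpha g(s-s')\,[Z_\alpha(K_s)Z_\alpha(K_{s'})]^{m/2}.$$

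Put $r=|s-s'|$, and suppose that the segment between $s$ and $s'$ meets $[s_0-L,s_0+L]$. Both points are then within $L+r$ of $s_0$. By condition 3 and $m\le L$, the density is at most $9^\alpha Z_*^m\chi(r)$, where

$$\chi(r)=g(r)\big(e^{-\gamma m}1_{\{r\le L\}}+e^{2Mr}1_{\{r>L\}}\big).$$

For large $m$, $\int_0^\infty(1+r^2)\chi(r)\,dr\le Ce^{-\gamma m}$. Hence $W_\Omega(|s-s_0|\le L)\le CLe^{-\gamma m}Z_*^m$. With Step 1, this gives the bound on $\nu$.

**Step 3: The test function.** Let $f(s)$ be $(s-s_0)/L$ truncated to $[-1,1]$. Only the pairs considered in Step 2 can have $f(s)\ne f(s')$. Also $\int(f(s+r)-f(s))^2ds\le2r^2/L$. The numerator of (1) is thus at most $Ce^{-\gamma m}Z_*^m/L$.

Under the additional assumption, both $\{f=-1\}$ and $\{f=1\}$ have $\rho_\Omega$-mass at least $cLZ_*^m$. So the denominator is at least $cLZ_*^m$. ∎

### 4.3 Proof of Theorem 3

In both parts we take $m=\lfloor(d-1)/b\rfloor$. To reach dimension exactly $d$, we multiply the body (13) by a cube at its scale of roundness. This preserves roundness, the quotient (1) of the test function, and the stationary law of $s$.

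**Part (a).** Let $\ell\ge\ell_0$ and $d\ge C\ell$. Set

$$L=m\ell,\qquad N=L/\delta,\qquad T=2N+\ell,\qquad s_0=T/2,$$

$$K_s=B_{\tau(s)},\qquad\tau(s)=1+\min\{1,\ s/N,\ (T-s)/N\}.$$

Since $\tau$ is concave and piecewise linear, (13) is a polytope. It is symmetric about $s=s_0$.

Take $K_-=B_1$ and $K_+=B_{1+2\delta}$. For $s\le2L$ we have $\tau\le1+2\delta$. For $|s-s_0|\le2L$ we have $\tau\ge2-2\delta\ge1+3\delta$. Lemma 4 therefore gives conditions 1 and 3 with a constant $M$. Condition 2 holds with the unit interval that points toward $s_0$.

The additional assumption of Lemma 5 follows from its first conclusion by symmetry. Since $L\asymp d$ and $m\asymp d/\ell$, we obtain

$$\operatorname{gap}(\Omega)\le Ce^{-cd/\ell}/d^2,\qquad\nu(|s-s_0|\le L)\le Ce^{-cd/\ell}.$$

It remains to check roundness. We have $I^b\subset B_2$ and $|B_2|\le e^2\ell^b$, so $B_2$ is $\ell$-round by (2). Hence so is the central part $\Omega'=B_2^m\times[N,N+\ell]$.

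The set $B_2\setminus B_\tau$ contains all points with $x\in[2,\ell]^n$, one $u_j$ in $[-2,-\tau)$, and the other $u_j$ in $I$. These points have total volume $(2-\tau)(\ell-2)^n\ell^\ell$. Thus $|B_\tau|\le e^{-c(2-\tau)}|B_2|$.

At distance $r$ from the central part, this gives $|K_s|^m\le e^{-cr/\ell}|B_2|^m$. So $|\Omega|\le C|\Omega'|$, and $\Omega$ is $\ell$-round by (2). Rescaling as in Section 2 proves (a).

**Part (b).** Here we place one end of the previous body at the tip of a large cone-like body. Fix an integer $\ell\ge\ell_0$ once and for all, so that $b$ is a constant and $m\asymp d$. We construct, for every sufficiently large $R$, an $R$-round polytope with gap at most $Ce^{-cd}$. Rescaling with $R$ in place of $\ell$ then proves (b).

For $\xi\ge0$, move the upper faces of the block outward:

$$B_\tau^\xi=\{(x,u)\in[0,\ell+\xi]^n\times[-\tau,\ell+\xi]^\ell:\ x_i+u_j\ge0\text{ for all }i,j\}.$$

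The degree of this body is at least $50^{-b}$ at each of its points. So $Z_\alpha(B_\tau^\xi)\le C|B^\xi_\tau|$. By dominated convergence, $Z_\alpha(B_\tau^\xi)$ and $Z_\alpha(B_1,B_\tau^\xi)$ are continuous in $(\tau,\xi)$.

By Lemma 4 and compactness, there is a constant $\varepsilon\in(0,1]$ such that, with $K_-=B_1$ and $K_+=B_{1+2\delta}^\varepsilon$,

$$Z_\alpha(B_\tau^\xi)\le e^{-\gamma/2}Z_*\qquad\text{for }1+3\delta\le\tau\le2,\ \ 0\le\xi\le\varepsilon.\tag{15}$$

For $R\ge\ell$, set

$$L=m,\qquad s_0=N=m/\delta,\qquad T=R+2NR/\varepsilon,$$

$$K_s=B_{\tau(s)}^{\xi(s)},\qquad\tau(s)=1+\min\{1,s/N\},\qquad\xi(s)=\min\{R,\ \varepsilon s/(2N)\}.$$

Again (13) is a polytope. We check the conditions of Lemma 5 with $\gamma/2$ in place of $\gamma$.

* Condition 1 holds because $\tau\le1+2\delta$ and $\xi\le\varepsilon$ for $s\le2L$, and the bodies $K_\pm$ are fixed.
* Condition 2 holds because the blocks increase with $s$ and are constant on $[T-R,T]$.
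* For $|s-s_0|\le2L$, condition 3 follows from (15). Elsewhere it follows from $Z_\alpha(K_s)\le C|K_s|\le C(1+|s-s_0|/L)^b$.

The constant $M$ depends on neither $R$ nor $m$.

The interval $[T-R-L,T-R]$ lies beyond $s_0+L$, and on it $K_s\supset[0,R]^b$. Since $w_\Omega\ge g$,

$$W_\Omega(s,s'\ge s_0+L)\ge(L-1)(R-1)^{bm}\ge(L-1)Z_*^m$$

once $R$ exceeds a constant. Lemma 5 gives $\operatorname{gap}(\Omega)\le Ce^{-cd}$.

Finally, $K_T$ contains the cube $[0,\ell+R]^b$, which fills at least a fraction $e^{-2}$ of it. So $\Omega'=K_T^m\times[T-R,T]$ is $R$-round.

The block $K_s$ misses the part of this cube where $x_1>\ell+\xi(s)$. Hence $|K_s|\le e^{-c(R-\xi(s))/R}|K_T|$. At $s=T-R-r$ we have $R-\xi(s)=\varepsilon r/(2N)$, so $|K_s|^m\le e^{-cr/R}|K_T|^m$. Thus $|\Omega|\le C|\Omega'|$, and $\Omega$ is $R$-round by (2). ∎

## 5 Discussions and Implications

### 5.1 Smooth Boundaries and Finite Samples

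Zhou and Belkin assume a smooth boundary, while our examples are polytopes. Fix $d$ and $t$, and approximate an example from outside by smooth convex bodies. Roundness persists by (2), and the quotient (1) of our test function converges by dominated convergence. The same gap bounds therefore hold for smooth convex bodies, although their curvature may be large.

More data does not remove the effect. For fixed $\Omega$ and $t$, the empirical degrees converge uniformly and almost surely to $D_\Omega/|\Omega|$, which is bounded below on $\Omega$. So the empirical Rayleigh quotient of our test function converges to its value in (1). Our upper bounds thus hold almost surely for the limit superior of the sample spectral gap. We make no claim about how many samples are needed before they become visible.

### 5.2 The Choice of Bandwidth and Normalization

Suppose one wants $\lambda_{\alpha,t}(\Omega)\ge c\lambda(\Omega)$ on all round bodies, with $t\le1$. For $\alpha\le0$, the condition $t=O(d^{-2})$ is necessary and sufficient. For $\alpha>0$, it is necessary that $t\le Ce^{-cd}$. Positive $\alpha$ is normally chosen to reduce the influence of the sampling density. Theorem 3 shows that this choice has a worst-case cost at the boundary even when the density is constant.

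The exponent in Theorem 3(b) is optimal up to a factor $\log d$. Indeed, a round body has diameter at most $Cd$ by (3). Shrinking it toward any of its points $x$ until its diameter is $\sqrt t$ shows that $D_\Omega(x)\ge(Cd)^{-d}$. Thus $g_t\le w_\Omega\le(Cd)^{2\alpha d}g_t$. Comparing (1) with the case $\alpha=0$ of Theorem 2 gives

$$\lambda_{\alpha,t}(\Omega)\ge e^{-Cd\log(2d)} .$$

We leave this logarithmic gap open.

### 5.3 Reproducing Kernels and Random Walks

Zhou and Belkin illustrate the global effect of the boundary through the pseudoinverse of a graph Laplacian on an interval. For the scaled random walk Laplacian, the pseudoinverse has norm $1/\lambda_{\alpha,t}$ on $L^2(\nu)$. Our examples show that this can exceed the norm of the Neumann Green's operator by a factor of order $td^2$ when $\alpha\le0$, and by an exponential factor when $\alpha>0$.

Theorem 2 also determines the worst-case relaxation time $1/\operatorname{gap}(\Omega)$ of the Gaussian speedy walk on round bodies. For $t\le1$ it has order $t^{-1}+d^2$. Enlarging the step beyond $t\asymp d^{-2}$ therefore brings no worst-case gain in this range.
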